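# LOCAL MINIMIZATION OF RANDOMLY TILTED REGULAR PROGRAMS IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider smooth nonconvex programs with a bounded feasible set, a known feasible point and uniformly independent gradients of the nearly active constraints. The objective carries a small Gaussian linear perturbation. We show that a penalty method finds, with high probability, a nondegenerate local minimizer of the perturbed problem. The number of real arithmetic operations and derivative evaluations is quasi-polynomial in the dimension, the bounds on the data and the inverse size of the perturbation. It is polynomial when the constraints are equations and polylogarithmically many inequalities. The accuracy $\varepsilon$ enters only through $\log\log(1/\varepsilon)$.

## 1. INTRODUCTION

Barrier and penalty methods replace a constrained problem by a sequence of unconstrained ones [1]. Attouch and Wets [2] observed that such sequences e-converge, that is, their epigraphs converge, and they derived the classical convergence theorems from this fact. Their argument concerns global minimizers of the approximating functions, which descent algorithms do not supply in the absence of convexity. In the worst case even local minimizers are out of reach. For quadratic programs it is NP-hard to recognize one [3] or to find one [4], and computing a Kuhn–Tucker point on a box is CLS-complete [5].

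Sensitivity analysis, which [2] singles out for further study, suggests that the worst case is exceptional. Spingarn and Rockafellar [6] showed that after almost every perturbation the local minimizers satisfy strict complementarity and second-order sufficiency; see [7] for later developments. These results give no bound on the work needed to reach such a point. The general complexity bounds for nonconvex problems, such as [8], [9], [10], concern approximately stationary points and are polynomial in $1/\varepsilon$. Such points need not be close to a local minimizer unless a quantitative nondegeneracy condition is assumed, as in [11]. The work closest to ours is [10], where a random linear term gives strict complementarity almost surely under linear constraints, but with no bound on the margin.

Our purpose is to turn the generic statement into a complexity theorem, in the sense of smoothed analysis [12]. The problem is

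$$(1.1)\qquad \begin{array}{ll}\text{Minimize} & g_0(x)-\langle v,x\rangle\\ \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,\\ & g_i(x)=0,\quad i=m+1,\dots,\bar m,\end{array}$$

where the $g_i$ are $C^2$ functions on the ball $B=\{x\in\mathbb R^n: |x|\le R\}$. The *tilt* $v$ is random, but it belongs to the input: the method must solve (1.1) for the $v$ it is given.

Fix an integer $L\ge100$. Let $\omega(x)\ge0$ be the largest constraint violation at $x$, and let $I(x)=\{i\ge1: |g_i(x)|\le 1/L\}$. Write $A_J(x)$ for the matrix with rows $\nabla g_i(x)$, $i\in J$, and $A(x)$ when all constraints are included. We assume:

(1.2) $\ n,\bar m,R\le L$. On $B$, for $i=0,\dots,\bar m$, we have $|\nabla g_i|\le L$ and $\|\nabla^2g_i\|\le L$, and $\nabla^2 g_i$ is $L$-Lipschitz.

(1.3) If $x\in B$ and $\omega(x)\le1/L$, then $|x|\le R-1$, the set $I(x)$ contains at most $q\le m$ inequality indices, and $|A_{I(x)}(x)^Ty|\ge|y|/L$ for all $y$.

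(1.4) A feasible point $x_0\in B$ is known.

An *operation* is an exact arithmetic operation, comparison or square root, a draw of a Gaussian variable or a uniform integer, or an evaluation of some $g_i$, $\nabla g_i$ or $\nabla^2g_i$.

**THEOREM.** *Assume (1.2)–(1.4), and let $v\sim N(0,\sigma^2\mathrm{Id})$ with $1/L\le\sigma\le1$. Let $d$ be the least positive integer with*

$$(\log_2L)^d>q .$$

*Whatever the value of $q$, one may instead take $d=1$ in either of the following cases:*

*(V1) the constraints are affine and $g_0$ is concave;*

*(V2) the constraints are bounds on the variables and $g_0$ is concave in each variable separately.*

*The randomized method of section 3 uses $L^{O(d)}$ operations. It declares success with probability at least $1-1/L$, taken over $v$ and its own random choices. Whenever it does so, it has identified a strict local minimizer $x^*$ of (1.1) with these properties:*

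*(i) every active inequality has a multiplier, and every inactive one a slack, of at least $\frac12L^{-29-36d}$;*

*(ii) the Hessian of the Lagrangian is at least $\frac12L^{-13}\,\mathrm{Id}$ on the null space of the active gradients;*

*(iii) for every $0<\varepsilon\le1/4$, a point within $\varepsilon$ of $x^*$ is obtained in $O(L^3\log\log(1/\varepsilon))$ further operations.*

*All implied constants are absolute.*

The cost is thus polynomial in $L$ when $q$ is bounded by a fixed power of $\log L$, however many equations there are. It is always at most $L^{O(\log L/\log\log L)}$. To our knowledge no such bound was available, even for minimization over a ball.

The method approximates (1.1) by penalized problems whose tilts follow a random walk ending at $v$. In section 2 we show that, along such a walk, the best point found so far is stable on every time scale. The estimate does not involve the smoothness of the objective, and so it is uniform in the penalty parameter. Section 3 describes the method. Section 4 derives positive curvature from the estimate, and section 5 derives strict complementarity by using it at $d$ different scales. The proof is completed in section 6. Section 7 contains examples.

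Several ingredients have antecedents. Random homotopies with controlled condition numbers are used to solve complex polynomial systems [13], [14]. Random-walk tilts appear in online prediction [15] and in stochastic localization [16]. Random linear terms are known to isolate global optima of discrete problems [17]. The comparison in section 5, between a number of configurations and a number of independent linear conditions, is akin to the smoothed analysis of local search for the maximum cut [18], [19].

The scope of the result should be kept in mind. It concerns the perturbed problem, and $x^*$ need not be near a local minimizer for $v=0$. The exponents are far too large for practical use. We do not know whether the bound can be made polynomial for every $q$, or whether (1.3) can be replaced by a perturbation of the constraints.

## 2. TILTING BY A RANDOM WALK

In this section $F$ is any continuous function on $B$ with

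$$(2.1)\qquad F\ge F(x_0)-2L^2 .$$

Let $K$ be a positive integer and let $\rho>0$ satisfy $K\rho^2=L^{-8}$. The *forward model* consists of the following independent variables: $v_0\sim N(0,\sigma^2\mathrm{Id})$, standard Gaussian vectors $\xi_1,\dots,\xi_{3K}$, and a time $\tau$ uniform on $\{K+1,\dots,2K\}$. Put

$$v_t=v_0+\rho(\xi_1+\dots+\xi_t),\qquad f_t(x)=F(x)-\langle v_t,x\rangle ,$$

and let $E_t$ denote expectation conditional on $v_0,\dots,v_t$. Note that $E|v_t|^2\le2L$.

Let $\{x_0\}=X_0\subset X_1\subset\cdots$ be finite subsets of $B$, with $X_{t+1}$ depending measurably on $v_0,\dots,v_t$ only. Let $x_t$ minimize $f_t$ on $X_t$, ties being broken by a fixed rule. The gain between times $t$ and $t+T$ is

$$D(t,T)=f_{t+T}(x_t)-f_{t+T}(x_{t+T})\ge0 .$$

**LEMMA 1.** *Let $1\le T\le K$ be an integer and $\theta=\rho\sqrt T$. In the forward model,*

$$(2.2)\qquad E\,D(\tau,T)\le3L^{10}\theta^2,\qquad E\,D(\tau-T,T)\le3L^{10}\theta^2,$$

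$$(2.3)\qquad P\big\{|x_\tau-x_{\tau-T}|+|v_\tau-v_{\tau-T}|>L^{14}\theta\big\}\le L^{-3}.$$

*Proof.* Put $y_t=Ef_t(x_t)$. The increments of the walk have mean zero, so $E_tf_{t+T}(x_t)=f_t(x_t)$. Hence $E\,D(t,T)=y_t-y_{t+T}$, and $y_t$ is nonincreasing. Since $y_0=F(x_0)$, (2.1) gives

$$y_0-y_{3K}\le2L^2+L\,E|v_{3K}|\le3L^2 .$$

In the sum of $y_t-y_{t+T}$ over $K<t\le2K$, each one-step decrement occurs at most $T$ times. The same holds for the sum of $y_{t-T}-y_t$. Both expectations in (2.2) are therefore at most $3L^2T/K=3L^{10}\theta^2$.

Next, the old point $x_{t-T}$ is still available at time $t+T$. Comparing it with $x_t$, we find

$$D(t,T)\ \ge\ \big(\langle v_{t+T}-v_t,\ x_{t-T}-x_t\rangle-D(t-T,T)\big)^+ .$$

Given $v_0,\dots,v_t$, the inner product is a centered Gaussian variable with standard deviation $\theta|x_t-x_{t-T}|$. Thus

$$E_tD(t,T)\ge\frac{\theta\,|x_t-x_{t-T}|}{\sqrt{2\pi}}-D(t-T,T).$$

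Together with (2.2), this yields $E|x_\tau-x_{\tau-T}|\le16L^{10}\theta$. Also $E|v_\tau-v_{\tau-T}|\le\sqrt n\,\theta$. Markov's inequality gives (2.3). ∎

## 3. A PENALIZATION METHOD

We use the cubic member of the family of exterior penalties considered in [2, section 5]:

$$(3.1)\qquad F=g_0+\frac c3\Big[\sum_{i\le m}(g_i^+)^3+\sum_{i>m}|g_i|^3\Big].$$

The parameters are all integer powers of $L$:

$$(3.2)\qquad \begin{gathered}\kappa=L^{-13},\qquad a=L^{-29-36d},\qquad \eta=L^{-40}a,\qquad c=L^4\eta^{-3},\\ M=L^7c,\qquad \rho=\kappa^2/M,\qquad K=L^{-8}\rho^{-2}=L^{480+216d}.\end{gathered}$$

Here $\kappa$ is the curvature we aim for, $a$ the complementarity margin, and $\eta$ the tolerance in the Kuhn–Tucker equations.

Define the multiplier estimates $\lambda_i(x)=c\,(g_i(x)^+)^2$ for $i\le m$ and $\lambda_i(x)=c\,g_i(x)|g_i(x)|$ for $i>m$. They vanish outside

$$J(x)=\{i\le m: g_i(x)>0\}\cup\{m+1,\dots,\bar m\}.$$

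Let $\ell(x,y)=g_0(x)+\sum_{i\ge1} y_ig_i(x)$ and $H(x,y)=\nabla_x^2\ell(x,y)$. Then

$$(3.3)\qquad \begin{aligned}\nabla F(x)&=\nabla_x\ell(x,\lambda(x)),\\ \nabla^2F(x)&=H(x,\lambda(x))+2c\sum_{i\in J(x)}|g_i(x)|\,\nabla g_i(x)\nabla g_i(x)^T .\end{aligned}$$

On $B$ we have $|g_i(x)-g_i(x_0)|\le2L^2$. Hence (2.1) holds, and $\omega\le2L^2$. It follows from (1.2) and (3.3) that $|\nabla F|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ are at most $5cL^6\le M-L^2$ on $B$.

For $1\le i\le m$ define the *signed margin*

$$\pi_i(x)=\lambda_i(x)+\min\{g_i(x),0\}.$$

It equals $\lambda_i(x)>0$ when $i\in J(x)$, and $g_i(x)\le0$ otherwise. The inequalities whose status is undecided at the scale $b$ form the set

$$W(x,b)=\{i\le m:|\pi_i(x)|\le b\}.$$

Call a pair $(x,w)\in B\times\mathbb R^n$ *admissible* if

$$(3.4)\qquad |w|\le L^2,\qquad\omega(x)\le\eta,\qquad|\nabla F(x)-w|\le\eta .$$

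**The method.** Given $v$, draw $\tau$ and the $\xi_j$ as in section 2, independently of $v$. Set

$$v_t=v-\rho(\xi_{t+1}+\dots+\xi_\tau),\qquad 0\le t\le\tau,$$

so that $v_\tau=v$. Start from $X_0=\{x_0\}$, and for $t=0,\dots,\tau$ do the following.

1. Let $x_t$ minimize $f_t=F-\langle v_t,\cdot\rangle$ on the finite set $X_t$.
2. Form the trial point $x_t-\nabla f_t(x_t)/M$.
3. If $\nabla^2F(x_t)-\kappa\,\mathrm{Id}$ is not positive definite, find a unit vector $e$ with $\langle\nabla^2F(x_t)e,e\rangle\le\kappa$, and form the two further trial points $x_t\pm(\rho/\kappa)e$.
4. Obtain $X_{t+1}$ by adding to $X_t$ the trial points that lie in $B$.

Declare success if

$$(3.5)\qquad (x_\tau,v_\tau)\text{ is admissible},\qquad\nabla^2F(x_\tau)\succ\kappa\,\mathrm{Id},\qquad W(x_\tau,a)=\emptyset .$$

Step 3 is carried out by symmetric Gaussian elimination, in which the first nonpositive pivot supplies $e$. The total cost is $K^2L^{O(1)}=L^{O(d)}$ operations.

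The method builds its walk backward from $v$, so $v_0$ is not independent of the increments. Nevertheless:

(3.6) *The probability of (3.5) differs by at most $L^{-2}$ from its probability in the forward model.*

Indeed, in both models (3.5) is the same event in the variables $(v_0,\tau,\xi)$, and $(\tau,\xi)$ has the same law. Put $s=\rho(\xi_1+\dots+\xi_\tau)$. Given $(\tau,\xi)$, the law of $v_0$ is $N(-s,\sigma^2\mathrm{Id})$ in the method and $N(0,\sigma^2\mathrm{Id})$ in the forward model. These laws are within $|s|/\sigma$ in total variation, and

$$E|s|/\sigma\le L\cdot L^{-4}\sqrt{2n}\le L^{-2}.$$

From now on probabilities refer to the forward model, with steps 1–4 continued up to time $3K$. Those steps do not involve $\tau$, so Lemma 1 applies.

## 4. STATIONARITY AND CURVATURE

By (2.2), the mean gain in one step is at most $3L^{10}\rho^2$. A direction of small curvature would turn the next increment of the walk into a much larger gain. Such directions must therefore be rare.

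**LEMMA 2.** *With probability at least $1-3L^{-2}$, the pair $(x_\tau,v_\tau)$ is admissible and $\nabla^2F(x_\tau)\succ\kappa\,\mathrm{Id}$.*

*Proof.* We have $P\{|v_\tau|>L^2\}\le2L^{-3}\le L^{-2}$. Suppose that $|v_t|\le L^2$. From $f_t(x_t)\le f_t(x_0)$ we obtain

$$\tfrac c3\,\omega(x_t)^3\le2L^2+2L^3,$$

so $\omega(x_t)\le\eta$. By (1.3), $|x_t|\le R-1$. All trial steps have length at most 1, so all trial points enter $X_{t+1}$.

The trial point $z$ of step 2 satisfies $f_t(z)\le f_t(x_t)-|\nabla f_t(x_t)|^2/(2M)$. Since $D(t,1)\ge f_{t+1}(x_t)-f_{t+1}(z)$,

$$E_tD(t,1)\ge|\nabla f_t(x_t)|^2/(2M).$$

By (2.2) with $T=1$, and because $M\eta^2\ge1$,

$$P\{|v_\tau|\le L^2,\ |\nabla f_\tau(x_\tau)|>\eta\}\le\frac{6ML^{10}\rho^2}{\eta^2}=\frac{6L^{10}\kappa^4}{M\eta^2}\le L^{-2}.$$

Suppose now that step 3 produces a vector $e$. Put $r=\rho/\kappa$, so that $Mr=\kappa$. Taylor's formula gives

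$$f_{t+1}(x_t)-f_{t+1}(x_t\pm re)\ge\pm r\langle v_{t+1}-\nabla F(x_t),e\rangle-\tfrac12\kappa r^2-\tfrac16Mr^3 .$$

Both signs are available at time $t+1$. Given $v_0,\dots,v_t$, the inner product is Gaussian with variance $\rho^2$. Whatever its mean, its expected absolute value is at least $\rho\sqrt{2/\pi}$. Hence

$$E_tD(t,1)\ge\Big(\sqrt{2/\pi}-\tfrac23\Big)\frac{\rho^2}\kappa\ge\frac{\rho^2}{8\kappa}.$$

By (2.2), the probability that $|v_\tau|\le L^2$ and step 3 produces a vector at time $\tau$ is at most $24L^{10}\kappa\le L^{-2}$. ∎

The curvature $\kappa$ does not depend on $c$. A larger penalty parameter only requires a finer walk.

We record some bounds for later use. If $(x,w)$ is admissible, then $J(x)\subset I(x)$, and (1.3), (3.3) and (3.4) give

$$(4.1)\qquad|\lambda(x)|\le L(L+L^2+\eta)\le2L^3 .$$

By (1.2), whenever $|y|\le2L^3+1$,

(4.2) *the map $H(\cdot,y)$ is bounded by $L^5$ and $L^5$-Lipschitz on $B$, and $A(\cdot)$ is bounded by $L^2$ and $L^2$-Lipschitz on $B$.*

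## 5. STRICT COMPLEMENTARITY

An undecided inequality need not produce an unusually large gain, so the preceding argument does not apply to it. We show instead that the number of undecided inequalities falls by a factor $\log_2L$ from one scale to the next. Put

$$\theta_j=L^{-16-36j},\qquad a_j=L^{7-36j}.$$

Then $a_j=L^{23}\theta_j$, $a_{j+1}=L^{-13}\theta_j$ and $a_{d+1}=a$.

**LEMMA 3.** *Fix $j\in\{1,\dots,d\}$, a real number $k\ge0$ and a pair $(\bar x,\bar w)$. Let $\mathcal P$ be the set of admissible pairs $(x,w)$ with $|x-\bar x|+|w-\bar w|\le L^{14}\theta_j$. Each of the following sets is contained in a set of $N(\bar w,\theta_j^2\mathrm{Id})$-measure at most $L^{-3}$:*

*(a) the set of $w$ for which some $(x,w)\in\mathcal P$ has $|W(x,a_j)|\le k$ and $|W(x,a_{j+1})|>k/\log_2L$;*

*(b) the set of $w$ for which some $(x,w)\in\mathcal P$ has $|J(x)|=n$ and $W(x,a_{j+1})\ne\emptyset$.*

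*Proof.* Write $\theta=\theta_j$, $h=L^{15}\theta$ and $b=a_{j+1}$. Since $\theta\le L^{-52}$,

$$(5.1)\qquad \eta\le b\le h\le L^{-37},\qquad L^9h^2\le b,\qquad a_j=L^8h .$$

*Comparison of two pairs.* Let $(x,w),(x',w')\in\mathcal P$, with multiplier estimates $\lambda,\lambda'$. Then $|x'-x|\le h$ and $|w'-w|\le h$. Since $\eta+Lh\le1/L$,

$$(5.2)\qquad J(x)\cup J(x')\subset I(x)\cap I(x').$$

By (3.3),

$$(5.3)\qquad\nabla F(x')-\nabla F(x)=\nabla_x\ell(x',\lambda)-\nabla_x\ell(x,\lambda)+A(x')^T(\lambda'-\lambda).$$

The left side has norm at most $h+2\eta\le3h$, and $\lambda'-\lambda$ is supported in $I(x')$. Thus (1.3) and (4.2) give

$$(5.4)\qquad|\lambda'-\lambda|\le L(3h+L^5h)\le L^7h .$$

Consequently

$$(5.5)\qquad|\pi_i(x')-\pi_i(x)|\le L^7h+Lh\le a_j/2,\qquad i\le m .$$

Put $H=H(x,\lambda)$. Linearizing (5.3) at $x$, we also get

$$(5.6)\qquad\big|w'-w-H(x'-x)-A(x)^T(\lambda'-\lambda)\big|\le2\eta+L^5h^2+L^9h^2\le4b .$$

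*Pairs of one type.* For index sets $J$ and $W$, let $\mathcal P(J,W)$ consist of the pairs in $\mathcal P$ with $J(x)=J$ and $W\subset W(x,b)$. We claim:

(5.7) *The tilts of the pairs in $\mathcal P(J,W)$ lie in a set of Gaussian measure at most $L^{-5|W|}$.*

If $\mathcal P(J,W)$ is nonempty, fix $(x,w)$ in it and let $(x',w')$ be any other member. Put $N=J\cup W$. For $i\in N$, both $|g_i(x)|$ and $|g_i(x')|$ are at most $b$. Hence $N\subset I(x)$, and

$$|\langle\nabla g_i(x),x'-x\rangle|\le2b+Lh^2\le3b,\qquad i\in N.$$

So $|A_N(x)(x'-x)|\le Lb$. By (1.3), $x'-x$ lies within $L^2b$ of $\ker A_N(x)$.

Moreover $\lambda'-\lambda$ is supported in $J$, and its components in $J\cap W$ have absolute value at most $b$. These components contribute at most $L^2b$ to $A(x)^T(\lambda'-\lambda)$. By (5.6), the distance from $w'-w$ to the subspace

$$Z=H\big(\ker A_N(x)\big)+\operatorname{span}\{\nabla g_i(x):i\in J\setminus W\}$$

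is at most $L^7b+L^2b+4b\le L^8b=L^{-5}\theta$. This subspace does not depend on $(x',w')$, and

$$\dim Z\le n-|N|+|J\setminus W|=n-|W| .$$

Choose $|W|$ orthonormal vectors orthogonal to $Z$. Along each of them, $w'$ is confined to a fixed interval of length $2L^{-5}\theta$. Under $N(\bar w,\theta^2\mathrm{Id})$ these are independent events, each of probability at most $L^{-5}$. This proves (5.7).

*The number of types.* For (a), we may assume that $\mathcal P$ contains a pair $(x^\circ,w^\circ)$ with $|W(x^\circ,a_j)|\le k$. Fix one. Let $i\le m$ lie outside $W(x^\circ,a_j)$. By (5.5), $\pi_i$ has constant sign on $\mathcal P$, and its absolute value there exceeds $a_j/2>b$.

As $(x,w)$ ranges over $\mathcal P$, the set $J(x)$ can therefore vary only inside $W(x^\circ,a_j)$, and $W(x,b)\subset W(x^\circ,a_j)$. So the pair $(J(x),W(x,b))$ takes at most $4^k$ values. If $|W|>k/\log_2L$, then $|W|\ge1$ and

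$$L^{-5|W|}\le L^{-3}L^{-2|W|}\le L^{-3}4^{-k}.$$

Summing (5.7) over these types proves (a).

For (b), (1.3) gives $|I(x)|\le n$. By (5.2), all pairs in $\mathcal P$ with $|J(x)|=n$ then have the same set $J$. Apply (5.7) to this $J$ and to each of the at most $L$ singletons $W$. The total measure is at most $L^{-4}$. ∎

## 6. CONVERGENCE OF THE METHOD

We first show that (3.5) holds with the stated probability. For $j=1,\dots,d$ let $T_j=\theta_j^2/\rho^2$. By (3.2) this is an integer between $1$ and $K$. By Lemma 2 and (2.3), outside an event of probability $3L^{-2}+dL^{-3}$, the first two conditions of (3.5) hold and

$$(6.1)\qquad|x_\tau-x_{\tau-T_j}|+|v_\tau-v_{\tau-T_j}|\le L^{14}\theta_j,\qquad j=1,\dots,d .$$

Fix $j$, and condition only on $\tau$ and on the walk up to time $\tau-T_j$. This fixes $(\bar x,\bar w)=(x_{\tau-T_j},v_{\tau-T_j})$, and the conditional law of $v_\tau$ is $N(\bar w,\theta_j^2\mathrm{Id})$. Apply Lemma 3(a) with

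$$k=k_j=q/(\log_2L)^{j-1}.$$

The probability that $v_\tau$ belongs to the exceptional set is at most $L^{-3}$. Discard these $d$ events as well. On what remains, (6.1) places $(x_\tau,v_\tau)$ in the set $\mathcal P$ of each scale, so

$$|W(x_\tau,a_j)|\le k_j\quad\Longrightarrow\quad|W(x_\tau,a_{j+1})|\le k_{j+1},\qquad j=1,\dots,d .$$

Admissibility gives $W(x_\tau,a_1)\subset I(x_\tau)$, so $|W(x_\tau,a_1)|\le q=k_1$. By induction $|W(x_\tau,a)|\le k_{d+1}<1$, which is the last condition of (3.5).

In cases (V1) and (V2) we have $H=\nabla^2g_0$. By (3.3), the second condition of (3.5) makes this matrix positive definite on $\ker A_{J(x_\tau)}(x_\tau)$. In case (V1) the kernel must then be trivial. In case (V2) it is spanned by coordinate vectors, and again must be trivial. Thus $|J(x_\tau)|=n$, and we use Lemma 3(b), with $j=d=1$, in place of Lemma 3(a).

In all cases $d\le L$. Taking (3.6) into account, the method fails with probability at most

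$$4L^{-2}+2dL^{-3}\le1/L .$$

It remains to show that (3.5) implies (i)–(iii). This part is deterministic. We use the Newton–Kantorovich theorem [20, 12.6.2] in the following form.

*Let $D\Phi$ be $\gamma$-Lipschitz on the unit ball about $u_0$. Suppose that $\|D\Phi(u_0)^{-1}\|\le\beta$, $\ \beta|\Phi(u_0)|\le\alpha<1/2$, $\ \beta\gamma\ge1$ and $\alpha\beta\gamma\le1/4$. Then the Newton iterates $u_\nu$ converge to a zero $u^*$ of $\Phi$, with $|u^*-u_0|\le2\alpha$ and $|u_\nu-u^*|\le2^{-2^\nu}$.*

Write $x=x_\tau$, $J=J(x)$, $\lambda=\lambda(x)$, $H=H(x,\lambda)$ and $A=A_J(x)$. By (3.3) and (3.5), $H\succeq\kappa\,\mathrm{Id}$ on $\ker A$. For $z\in B$ and $y\in\mathbb R^J$ put

$$(6.2)\qquad\Phi(z,y)=\big(\nabla g_0(z)-v+A_J(z)^Ty,\ (g_i(z))_{i\in J}\big),\qquad u_0=(x,\lambda_J).$$

Admissibility gives $|\Phi(u_0)|\le L\eta$ and $|x|\le R-1$. By (1.2), (4.1) and (4.2), we may take $\gamma=L^6$.

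To bound the inverse of $D\Phi(u_0)$, suppose that

$$Hp+A^T\zeta=b_1,\qquad Ap=b_2,\qquad|b_1|,|b_2|\le1 .$$

Split $p=p_0+p_1$, with $p_0\in\ker A$ and $p_1\perp\ker A$. By (1.3), $|p_1|\le L$. Then

$$\kappa|p_0|^2\le\langle b_1-Hp_1,p_0\rangle\le(1+L^6)|p_0| ,$$

so $|p|\le3L^{19}$ and $|\zeta|\le L(1+3L^{24})$. We may therefore take $\beta=L^{26}$ and $\alpha=L^{27}\eta=L^{-13}a$. Since $a\le L^{-65}$, we have $\alpha\beta\gamma=L^{19}a\le1/4$.

Newton's method thus converges to a zero $(x^*,y^*)$ of $\Phi$ within $\delta=L^{-12}a$ of $u_0$. Each step costs $O(L^3)$ operations, which gives (iii).

Because $W(x,a)=\emptyset$, each inequality index $i\in J$ has $y_i^*\ge a-\delta\ge a/2$. Each $i\notin J$ has $g_i(x^*)\le-a+L\delta\le-a/2$. So $x^*$ is a Kuhn–Tucker point of (1.1) whose active set is exactly $J$, and (i) holds.

Finally, let $p$ be a unit vector in $\ker A_J(x^*)$. By (4.2) and (1.3), it lies within $L^3\delta$ of its projection on $\ker A$. Hence

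$$\langle H(x^*,y^*)p,p\rangle\ge\kappa(1-L^3\delta)^2-2L^8\delta-L^6\delta\ge\kappa/2 .$$

This is (ii). By the classical second-order sufficiency theorem [1], $x^*$ is a strict local minimizer. The proof of the Theorem is complete. ∎

The hypotheses remain valid when $L$ is increased, and a declaration of success is never wrong. One may therefore double $L$ after each failure and start again with the same $v$. This procedure stops almost surely. The probability that it needs more than $j+1$ runs is at most $1/(2^jL)$.

## 7. EXAMPLES

In the first three examples, suppose that $1/\sigma$ and the bounds in (1.2) are polynomial in $n$. We can then choose $L$ polynomial in $n$, with failure probability below any prescribed inverse polynomial.

*Balls and spheres.* The constraints $|x|^2\le1$ and $|x|^2=1$ each satisfy (1.3) with $q\le1$. For an arbitrary objective satisfying (1.2), a nondegenerate local minimizer of the tilted problem is computed to accuracy $\varepsilon$ in $n^{O(1)}\log\log(1/\varepsilon)$ operations.

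*Quadratic programs on a box.* The box $[0,1]^n$ satisfies (1.3) with $q=n$. If $g_0$ is quadratic, the map (6.2) is affine and one Newton step is exact. An exact strict local minimizer of the tilted problem is thus found in $n^{O(\log n/\log\log n)}$ operations. The Hessian is indefinite in general and is not perturbed. This is the class shown to be hard in the worst case in [5].

*Multilinear objectives.* If $g_0$ is multilinear on the box, case (V2) applies. In polynomially many operations the method finds a vertex that is strictly better, for the tilted objective, than each of its $n$ neighbors. This covers local maximum cuts of arbitrary weighted graphs with a small Gaussian field at the vertices. The results of [18], [19] are of a different kind: they perturb the edge weights and bound the length of improving sequences.

The last example shows that the Theorem cannot be deduced from a curvature bound valid at all local minimizers. Let $\chi$ be a smooth function with $\chi(t)=\pm1$ for $\pm t\ge1/2$. Under the single constraint $|x|^2\le4n$, take

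$$g_0(x)=\sum_{i<n}(x_i^2-1)^2+x_n^4+x_n\sum_{i<n}2^{-i}\chi(x_i).$$

Conditions (1.2)–(1.4) hold with $q=1$ and $L$ polynomial in $n$.

Let $v$ be any vector in $[-1,1]^n$. Each function $(t^2-1)^2-v_it$ has a local minimizer in $(1/2,2)$ and another in $(-2,-1/2)$. Choose among them so that

$$\Big|v_n-\sum_{i<n}2^{-i}\chi(x_i)\Big|\le2^{1-n}.$$

The objective is separable near these points. Minimizing in $x_n$ therefore gives a local minimizer of (1.1), with $4|x_n|^3\le2^{1-n}$. Its curvature in the last coordinate is

$$12x_n^2\le12\cdot2^{-2n/3}.$$

Exponentially flat local minimizers thus exist for every one of these tilts. The method nevertheless returns, with high probability, a minimizer whose curvature is at least $\frac12L^{-13}$.
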